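\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsthm,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FA}{{\sf FA}}
\newcommand{\MD}{{\sf MD}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sh}{\hat{S}}
\newcommand{\Yt}{\tilde{Y}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\eps}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\E}{\mathsf{E}}
\let\P\relax
\DeclareMathOperator{\P}{\mathsf{P}}
\allowdisplaybreaks

\begin{document}

\title{Error Floors and Pulsed Codes for Integrated Communication and Detection of a Slowly Switching Binary State}
\author{Claude}
\date{Autonomous unpublished manuscript}
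\maketitle

\begin{abstract}
Seo and Lim characterized the tradeoff among data rate, false alarm, and missed detection in integrated sensing and communication (ISAC) when a binary state is either fixed or i.i.d. We ask how much of the fixed-state result remains when the state is redrawn with a small probability $\eps$ at each symbol. We keep their open-loop codes, message-aware detector, and time-averaged error criterion. We assume finite alphabets and positive sensing likelihoods, and let $\eps\to0$ after the block length has grown. First, for error probabilities $\eps^a$ and $\eps^b$ and a detector that looks $\delta\log(1/\eps)$ symbols ahead, we find the region of rates and positive orders $(a,b)$ in closed form. The fixed-state exponent tradeoff reappears, but it is cut off by two floors: the errors cannot both be $o(\eps)$, and if one vanishes, the other cannot be $o(\eps^2)$. Second, for unrestricted look-ahead, vanishing false alarm probability, and missed detection probability $o(\eps)$, we characterize the leading constants of both errors by an optimization over periodic input profiles. In this regime the composition of a codeword no longer determines its sensing performance. Compared with spreading the informative symbols evenly, sending them in pulses lowers the false alarm constant by a factor of up to $2$ and the missed detection constant by a factor of up to $3$. No code gains more. We solve two channels in closed form: one approaches both factors, and on the other pulses give no gain.
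\end{abstract}

\section{Introduction}
\subsection{Motivation}
In integrated sensing and communication (ISAC), one waveform carries data and probes the environment. When the purpose of probing is to find an obstacle, a miss may cost far more than a false alarm, so the two errors should be constrained separately. Seo and Lim~\cite{SeoLim} determined the resulting three-way tradeoff in two models. If the binary state is fixed, both errors decay exponentially in the block length, and their exponents follow a Hoeffding curve. If the state is i.i.d., the errors stay bounded away from the origin and follow a mixture of receiver operating characteristics. In both models, a codeword affects detection only through its composition.

A pedestrian, the motivating target in~\cite{SeoLim}, fits neither model exactly. A pedestrian stays for many symbols, but arrives and leaves at times unknown to the system. The fixed-state result is the natural approximation for such a target, and it suggests two conclusions. The first is that a long coherence time makes both errors exponentially small. The second is that the code designer only needs to choose a composition. This paper shows that both conclusions fail for a Markov state, however slowly it switches, and determines by how much.

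\begin{table}[t]
\centering
\caption{Comparison with the closest results}
\label{tab:related}
\begin{tabular}{c|c|c|c}
 & State model & Sensing metric & Input design\\ \hline\hline
\cite[Thm.~1]{SeoLim}, \cite{WuJoudeh,AWS} & Fixed & Two error exponents & Composition\\ \hline
\cite[Thm.~2]{SeoLim} & i.i.d. & Two error probabilities & Composition\\ \hline
\cite{KZ,Shue,PN} & Slow Markov & Total error probability & No input\\ \hline\hline
Sec.~\ref{sec:orders} & Slow Markov & Orders of both errors, given look-ahead & Subblock composition\\ \hline
Sec.~\ref{sec:constants} & Slow Markov & Constants of both errors, one being $o(\eps)$ & Periodic profile
\end{tabular}
\end{table}

\subsection{Main contribution}
We let the state be redrawn with probability $\eps$ at each symbol, so that $\eps=0$ and $\eps=1$ are the two state models of~\cite{SeoLim}. Codes are open-loop, alphabets are finite, and the sensing likelihoods are positive. The block length tends to infinity first, and then $\eps\to0$. Write $\alpha$ and $\mu$ for the time-averaged probabilities of false alarm and missed detection.

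Thm.~\ref{thm:orders} gives all achievable triples $(R,a,b)$ with $\alpha=\eps^a$, $\mu=\eps^b$, and $a,b>0$, when each decision may use $\delta\log(1/\eps)$ future observations. If $b>1$, then $(a/\delta,(b-1)/\delta)$ must be a fixed-state exponent pair, and in addition $a\le1$ and $b\le2$. These conditions are also sufficient. Thus the exponents of~\cite{SeoLim} describe the benefit of waiting until the errors reach orders $\eps$ and $\eps^2$, and further waiting does not improve the orders.

Thm.~\ref{thm:constants} gives the leading constants on these floors, for unrestricted look-ahead, $\alpha\to0$, and $\mu=o(\eps)$. For a composition $P$ spread evenly in time, the requirements are, to first order,
\begin{align}
\alpha\ge\frac{2\eps_0\log(\eps/\mu)}{D(p_0\|p_1|P)},\qquad
\mu\ge\frac{\eps_1^2\log^2(1/\alpha)}{2D(p_1\|p_0|P)^2},\label{eq:intro}
\end{align}
where $\eps_s$ is the probability of leaving state $s$. Codes that vary their composition periodically, with a logarithmic period, can violate \eqref{eq:intro}. We characterize the optimum over all codes as a variational problem. We then show that the two right sides can be lowered by factors of at most $2$ and $3$, respectively, and give a channel on which both factors are approached at once. For the binary multiplicative channel of~\cite{SeoLim}, we prove instead that \eqref{eq:intro} is optimal at every rate.

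\subsection{Related works}
The fixed-state tradeoff was studied for equal errors in~\cite{JW,Chang} and for unequal errors in~\cite{SeoLim,WuJoudeh,AWS}. A sequential version appears in~\cite{ChangSeq}. For i.i.d.\ states, see~\cite{AKWC}. ISAC with a Markov or dynamic state has been considered in, e.g.,~\cite{Gooty,Mohajer}. The tradeoff between rate and the delay in detecting a single change is studied in~\cite{LimSeo}.

Without an input to design, slowly switching hidden Markov chains are a classical subject. Khasminskii and Zeitouni~\cite{KZ} found the total error of the optimal causal filter, which is of order $\eps\log(1/\eps)$. Shue, Anderson, and De~Bruyne~\cite{Shue} showed that smoothing reduces it to $O(\eps)$. Pambukyan and Nersisyan~\cite{PN} recently optimized sliding-window detectors for the total error. That criterion does not reach the regime $\mu=o(\eps)$, where the Hoeffding curve and the second floor appear. To our knowledge, neither theorem below has appeared before. Tab.~\ref{tab:related} summarizes the comparison.

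Several of our tools are borrowed. Constant subblock composition codes are from~\cite{TMV}, and are used for change detection in~\cite{LimSeo}. Our converses use a change of measure in the manner of Lai~\cite{Lai}. Our second detector is built from extrema of log-likelihood sums, as is Page's test~\cite{Page}. The factors $2$ and $3$ come from the residual waiting time computation of renewal theory~\cite{Feller}.

\subsection{Organization and notation}
Sec.~\ref{sec:problem} states the problem. Secs.~\ref{sec:orders} and~\ref{sec:constants} treat the orders and the constants of the errors, and Sec.~\ref{sec:conclusion} concludes.

Logarithms are natural, $H_2$ is the binary entropy, and $L:=\log(1/\eps)$. A \emph{slot} is one channel use, and an \emph{interval} is a nonempty set of consecutive slots. We write $D(q\|q'|P)=\sum_xP(x)D(q(\cdot|x)\|q'(\cdot|x))$. Unless stated otherwise, $o(\cdot)$, $O(\cdot)$, and $\sim$ refer to $\eps\to0$, uniformly over codewords and over all block lengths above a threshold that may depend on $\eps$. We use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

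\section{Problem Statement}\label{sec:problem}
A transmitter sends $x^n$, a receiver observes $\Yt^n$, and a detector observes $Y^n$. All alphabets are finite. Fix a distribution $p(s)$ on $\{0,1\}$ with $p(0),p(1)>0$. The state starts from $S_1\sim p$. In each later slot it is redrawn from $p$ with probability $\eps$, and is otherwise unchanged. Hence $S^n$ is a stationary reversible Markov chain that leaves state $s$ with probability
\[
\eps_s:=\eps\,p(1-s).
\]
It is independent of the message, and
\[
p(\yt^n,y^n|x^n,s^n)=\prod_{i=1}^np(\yt_i|x_i,s_i)\,p_{s_i}(y_i|x_i).
\]
Throughout the paper we assume that
\begin{align}
p_s(y|x)>0\ \text{ for all }s,x,y,\qquad p_0(\cdot|x)\ne p_1(\cdot|x)\ \text{ for some }x.\label{eq:assume}
\end{align}
Let $c_0:=\max_{x,y}|\log(p_1(y|x)/p_0(y|x))|$.

A code of rate $R$, length $n$, and look-ahead $\Delta\le\infty$ has
\begin{itemize}
\item an encoder that maps a uniform message $M\in\{1,\dots,\lceil e^{nR}\rceil\}$ to a codeword $x^n(M)$, without feedback;
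\item a decoder that estimates $M$ from $\Yt^n$, with average error probability $P_e^{(n)}$;
\item for each $i$, a possibly randomized estimate $\Sh_i$ based on the codeword and on $Y_1,\dots,Y_{\min\{n,i+\Delta\}}$.
\end{itemize}
The detector in~\cite{SeoLim} has $\Delta=\infty$. For a given codeword, put
\[
\alpha_i:=\P[\Sh_i=1\mid S_i=0],\qquad \mu_i:=\P[\Sh_i=0\mid S_i=1].
\]
The next definition is the criterion that~\cite{SeoLim} uses for i.i.d.\ states.

\begin{defi}
A triple $(R,\alpha,\mu)$ is \emph{$(\eps,\Delta)$-achievable} if there is a sequence of codes of rate $R$ and look-ahead $\Delta$ such that $P_e^{(n)}\to0$ and
\[
\limsup_{n\to\infty}\max_{x^n}\frac1n\sum_{i=1}^n\alpha_i\le\alpha,\qquad
\limsup_{n\to\infty}\max_{x^n}\frac1n\sum_{i=1}^n\mu_i\le\mu,
\]
where the maxima are over codewords.
\end{defi}

Our results are expressed through
\[
J(P):=\sum_sp(s)\,I(P,p_{\Yt|X,s}),\qquad
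d_s(x):=D(p_s(\cdot|x)\|p_{1-s}(\cdot|x)),\qquad
D_s(P):=\sum_xP(x)d_s(x).
\]
The function $J$ is concave, and $0\le d_s(x)\le c_0$.

\subsection{Statement for Error Orders}
Fix $\delta\in(0,\infty]$. Consider the triples $(R,a,b)$ for which $(R,\eps^a,\eps^b)$ is $(\eps,\lfloor\delta L\rfloor)$-achievable for all small $\eps$. The \emph{rate-order region} $\Rc(\delta)$ is their closure within $\{R\ge0,\ a>0,\ b>0\}$.

\subsection{Statement for Error Constants}
Take $\Delta=\infty$ and positive targets $\alpha=\alpha(\eps)$, $\mu=\mu(\eps)$ with
\begin{align}
\alpha\to0,\qquad \mu/\eps\to0.\label{eq:regime}
\end{align}
This is the case in which misses are the better protected error. The opposite case follows by exchanging the states. We measure how demanding the targets are by
\begin{align}
A:=\lim_{\eps\to0}\frac{2\eps_0\log(\eps/\mu)}{\alpha},\qquad
B:=\lim_{\eps\to0}\frac{\eps_1^2\log^2(1/\alpha)}{2\mu},\label{eq:AB}
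\end{align}
and we assume that these limits exist in $[0,\infty]$. Halving $\alpha$ doubles $A$ and leaves $B$ unchanged. Halving $\mu$ doubles $B$ and leaves $A$ unchanged. The goal is to find the feasible $(R,A,B)$.

\section{Tradeoff for Error Orders}\label{sec:orders}
For $u\in[0,1]$, let $p_u(y|x)$ be proportional to $p_0^{1-u}(y|x)p_1^u(y|x)$, and put
\[
E_\FA(P,u):=D(p_u\|p_0|P),\qquad E_\MD(P,u):=D(p_u\|p_1|P).
\]
These are the optimal fixed-state exponents of~\cite[Thm.~1]{SeoLim}.

\begin{theorem}\label{thm:orders}
Assume \eqref{eq:assume}, and let $R\ge0$, $a,b>0$, and $0<\delta<\infty$. Then $(R,a,b)\in\Rc(\delta)$ if and only if there are $P$ and $u\in[0,1]$ such that $R\le J(P)$ and one of the following holds:
\begin{enumerate}
\item[(i)] $a\le1$ and $b\le1$;
\item[(ii)] $a\le1<b\le2$, \ $a\le\delta E_\FA(P,u)$, \ and \ $b-1\le\delta E_\MD(P,u)$;
\item[(iii)] $b\le1<a\le2$, \ $a-1\le\delta E_\FA(P,u)$, \ and \ $b\le\delta E_\MD(P,u)$.
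\end{enumerate}
For $\delta=\infty$, the same holds with the conditions involving $\delta$ removed.
\end{theorem}

\begin{remark}
The extreme point $(a,b)=(1,2)$ is in the region at rate $R$ exactly when
\[
\delta\max_{P:\,J(P)\ge R}\ \max_u\ \min\{E_\FA(P,u),E_\MD(P,u)\}\ge1,
\]
for finite $\delta$. The look-ahead needed for this very unequal protection is therefore set by the \emph{equal}-error exponent studied in~\cite{JW,Chang}.
\end{remark}

\begin{remark}
The rate is an average over the states, whereas it is a minimum in~\cite[Thm.~1]{SeoLim}. The reason is that one codeword now meets many state changes. The two expressions agree if the communication channel does not depend on the state.
\end{remark}

\subsection{Preliminaries}
The first lemma contains all that we need about communication. Its proof uses standard arguments and is given in the Appendix. Put $\zeta_w:=|\Xc|\log(w+1)/w$.

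\begin{lemma}\label{lem:coding}
Fix $\eps\in(0,1/4)$ and a subblock length $w$.
\begin{enumerate}
\item[(a)] Let $P_1,P_2,\dots$ be types of length $w$, and let $\bar J:=\liminf_k\frac1k\sum_{r\le k}J(P_r)$. If $R<\bar J-\zeta_w-H_2(2\eps)$ or $R=0$, there are codes of rate $R$ with $P_e^{(n)}\to0$ in which the $r$th subblock of every codeword has type $P_r$.
\item[(b)] Consider codes of rate $R$ with $P_e^{(n)}\to0$. For each $n$, choose consecutive subblocks of length $w$ that cover all but at most $2w$ slots. Let $\pi_r$ be the type of $x^n(M)$ on the $r$th subblock. Then, as $n\to\infty$,
\[
R\le\frac wn\sum_r\E J(\pi_r)+\zeta_w+o(1).
\]
\end{enumerate}
\end{lemma}

For a fixed codeword and an interval $\Ic$, write
\[
\Lambda_s(\Ic):=\sum_{j\in\Ic}\log\frac{p_s(Y_j|x_j)}{p_{1-s}(Y_j|x_j)},\qquad d_s(\Ic):=\sum_{j\in\Ic}d_s(x_j).
\]
Let $\P_s$ denote probability when the state equals $s$ on the slots involved. Under $\P_s$, the sum $\Lambda_s(\Ic)$ has mean $d_s(\Ic)$ and independent terms in $[-c_0,c_0]$.

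\begin{lemma}\label{lem:change}
Let $\Ic\subset\{2,\dots,n-1\}$ be an interval, and prescribe the states of its left and right neighboring slots. Let $\Ec_s$ be the event that the neighbors have these states and that the state equals $s$ throughout $\Ic$. Then, for any event $G$ determined by the detector's output and any $\theta$,
\[
\P[G\mid\Ec_s]\le\P_s[\Lambda_s(\Ic)>\theta]+e^\theta\P[G\mid\Ec_{1-s}].
\]
\end{lemma}
\begin{proof}
By the Markov property, the states outside $\Ic$ have the same law given $\Ec_0$ as given $\Ec_1$. The likelihood ratio of $Y^n$ between $\Ec_s$ and $\Ec_{1-s}$ is therefore $e^{\Lambda_s(\Ic)}$. Split $G$ according to whether $\Lambda_s(\Ic)>\theta$.
\end{proof}

\begin{prop}[Error floors]\label{prop:floors}
For every $\eps\in(0,1]$ and $\Delta$, each $(\eps,\Delta)$-achievable triple satisfies
\begin{align}
\frac{\alpha}{\eps_0(1-\eps_0)}+\frac{e^{c_0}\mu}{\eps_1(1-\eps_1)}\ge1,\qquad
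\frac{\alpha}{(1-\eps_0)^2}+\frac{e^{c_0}\mu}{\eps_1^2}\ge1,\label{eq:floors}
\end{align}
as well as the inequalities obtained by exchanging the states.
\end{prop}
\begin{proof}
Lem.~\ref{lem:change} with $\Ic=\{i\}$ and $\theta=c_0$ gives
\[
1\le\P[\Sh_i=1\mid\Ec_0]+e^{c_0}\P[\Sh_i=0\mid\Ec_1]
\le\frac{\alpha_i}{\P[\Ec_0\mid S_i=0]}+\frac{e^{c_0}\mu_i}{\P[\Ec_1\mid S_i=1]}.
\]
Use the neighbor states $(0,1)$ for the first bound and $(0,0)$ for the second, and average over $i$.
\end{proof}

\subsection{Achievability Proof}
Let $\delta<\infty$. By continuity and closure, we may take $P$ to be a type of full support and of arbitrarily large fixed length $w$. Use Lem.~\ref{lem:coding}(a) with $P_r=P$ for all $r$. The number of times $x$ occurs in any interval $\Ic$ is then within $2w$ of $|\Ic|P(x)$.

Put $\Delta=\lfloor\delta L\rfloor$ and $K=\lceil L^2\rceil$. Slots within $K$ of the ends of the block do not affect the limiting averages. At every other slot $i$ we run two tests.

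The \emph{forward test} decides $1$ if
\[
\Lambda_1(\{i+1,\dots,i+\Delta\})\ge\Delta(E_\FA-E_\MD),
\]
with the exponents evaluated at $(P,u)$. The definition of $p_u$ gives
\[
\sum_xP(x)\log\sum_yp_0^{1-u}(y|x)p_1^u(y|x)=-(1-u)E_\FA-uE_\MD.
\]
If the state does not change, the Chernoff bound therefore shows that the two errors are $O(e^{-\Delta E_\FA})$ and $O(e^{-\Delta E_\MD})$. A change has probability at most $\eps\Delta$. Hence the forward test errs with probability at most $\eps^{\min\{1,\delta E_\FA\}-o(1)}$ given $S_i=0$, and at most $\eps^{\min\{1,\delta E_\MD\}-o(1)}$ given $S_i=1$.

The \emph{backward test} decides $1$ if $\Lambda_1(\{i-K,\dots,i-1\})\ge0$. By the Chernoff bound with parameter $1/2$, each of its errors is at most $\eps K+O(e^{-cK})=\eps^{1-o(1)}$ for some $c>0$.

The backward test alone achieves (i). Given $S_i$, the two tests are independent. If we declare $1$ when at least one test does, the false alarm probabilities at most add and the miss probabilities multiply. This achieves every
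\[
a<\min\{1,\delta E_\FA\},\qquad b<1+\min\{1,\delta E_\MD\},
\]
which gives (ii). Declaring $1$ only when both tests do gives (iii). For $\delta=\infty$, use $u=1/2$ and a finite look-ahead coefficient large enough that both minima equal $1$.

\subsection{Converse Proof}
The claimed region is closed, so we may suppose that $(R,\eps^a,\eps^b)$ is achievable for all small $\eps$. Lem.~\ref{lem:coding}(b) with large $w$ gives $R\le\max_PJ(P)$. Prop.~\ref{prop:floors} gives $\min\{a,b\}\le1$ and $\max\{a,b\}\le2$. This settles the case $\delta=\infty$. By symmetry, it remains to treat $\delta<\infty$ and $b>1$.

Let $w=\Delta+1$. Call slot $i$ \emph{good} for a codeword if $2\le i\le n-\Delta$, $\alpha_i\le L\eps^a$, and $\mu_i\le L\eps^b$. By Markov's inequality, each codeword has at most $5n/L$ other slots when $n$ is large. Some residue class modulo $w$ therefore contains at most $5n/(Lw)$ such slots, on average over the message. Apply Lem.~\ref{lem:coding}(b) to the subblocks that start in this class. We obtain a codeword and a good slot $i$ such that the type $P_\eps$ on $\Ic=\{i,\dots,i+\Delta\}$ satisfies $J(P_\eps)\ge R-o(1)$. Along a subsequence $P_\eps\to P$, and $J(P)\ge R$.

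Let $\Ec_s'$ be the event that $S_{i-1}=0$ and that the state equals $s$ on $\Ic$. For small $\eps$,
\[
\P[\Ec_0'\mid S_i=0]\ge\tfrac12,\qquad \P[\Ec_1'\mid S_i=1]\ge\tfrac12\eps_1.
\]
Given either event, $Y^{i-1}$ has the same law and is independent of the observations in $\Ic$. Later observations are unavailable to $\Sh_i$. Thus $\Sh_i$ is a randomized test between $\P_0$ and $\P_1$ on $\Ic$, with errors
\[
e_0\le2L\eps^a,\qquad e_1\le2L\eps^b/\eps_1.
\]
Fix $u\in[0,1]$ and draw the observations in $\Ic$ from $p_u$. By Chebyshev's inequality, with probability at least $1/2$ their log-likelihood ratio against $p_s$ is at most $wD(p_u\|p_s|P_\eps)+w^{2/3}$ for both $s$. Splitting this event according to the decision gives
\[
\tfrac12\le e_0\,e^{wE_\FA(P_\eps,u)+w^{2/3}}+e_1\,e^{wE_\MD(P_\eps,u)+w^{2/3}}.
\]
In the limit, every $u\in[0,1]$ satisfies $a\le\delta E_\FA(P,u)$ or $b-1\le\delta E_\MD(P,u)$. Each condition defines a closed subset of $[0,1]$. The first fails at $u=0$ and the second fails at $u=1$, so both subsets are nonempty. Since $[0,1]$ is connected, they intersect. This proves (ii).\hfill$\square$

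\section{Tradeoff for Error Constants}\label{sec:constants}
On the floors of Thm.~\ref{thm:orders}, the errors have two sources. False alarms arise because the alarm must be extended beyond both ends of each visit of the target. Misses arise from visits too short to be told from noise. Both depend on how long the codeword takes to collect a given amount of divergence, which motivates the following definition.

\begin{defi}
A \emph{profile} is a periodic map $\tau\mapsto P(\tau)$ from $\mathbb{R}$ to input distributions, piecewise constant with finitely many pieces per period, such that $D_s(P(\tau))>0$ for all $s$ and $\tau$. Its \emph{collection times} $T_s(\tau)$ are defined by
\[
\int_\tau^{\tau+T_s(\tau)}D_s(P(\tau'))\,d\tau'=1.
\]
We write $\av{\cdot}$ for the average over one period, and $\av J$ for the average of $J(P(\tau))$.
\end{defi}

Let $\Qc$ be the closure of the set of $(R,A,B)\in[0,\infty)^3$ such that, for some profile,
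\begin{align}
R\le\av J,\qquad A\av{T_0}\le1,\qquad B\av{T_1^2}\le1.\label{eq:Q}
\end{align}

\begin{theorem}\label{thm:constants}
Assume \eqref{eq:assume}, and let the targets $\alpha,\mu$ satisfy \eqref{eq:regime} and \eqref{eq:AB}.
\begin{enumerate}
\item[(a)] If some profile satisfies the three inequalities in \eqref{eq:Q} strictly, then $(R,\alpha,\mu)$ is $(\eps,\infty)$-achievable for all small $\eps$. Look-ahead $\lceil L^2\rceil$ suffices, and the first inequality need not be strict if $R=0$.
\item[(b)] If $(R,\alpha,\mu)$ is $(\eps,\infty)$-achievable along a sequence $\eps\to0$, then $(R,A,B)\in\Qc$.
\end{enumerate}
\end{theorem}

For example, $\alpha=\kappa\eps L$ and $\mu=\eps^b$ with $1<b<2$ give $A=2p(1)(b-1)/\kappa$ and $B=0$. The choice $\alpha=\eps^a$ and $\mu=\kappa\eps^2L^2$ with $0<a<1$ gives $A=0$ and $B=p(0)^2a^2/(2\kappa)$. Both demands are positive at the corner where $\alpha$ is of order $\eps L$ and $\mu$ is of order $\eps^2L^2$.

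A constant profile has $T_s=1/D_s(P)$, which yields \eqref{eq:intro}. The next result shows how far any code can go beyond it.

\begin{corollary}\label{cor:factors}
For $k_0,k_1>0$, let $\Qc_{k_0,k_1}$ be the set of nonnegative $(R,A,B)$ such that, for some $P$,
\[
R\le J(P),\qquad A\le k_0D_0(P),\qquad B\le k_1D_1(P)^2.
\]
Under \eqref{eq:assume},
\[
\Qc_{1,1}\subset\Qc\subset\Qc_{2,3}.
\]
Neither $2$ nor $3$ can be replaced by a smaller constant valid for all channels.
\end{corollary}
\begin{proof}
Constant profiles give the first inclusion. For the second, take a profile with mean $\bar P$. Concavity gives $\av J\le J(\bar P)$. Cut the positive time axis into consecutive cells, on each of which $D_s(P(\tau))$ integrates to $1$. Their mean length tends to $1/D_s(\bar P)$. In a cell of length $\ell$, the time $T_s(\tau)$ is at least the distance from $\tau$ to the end of the cell. So $T_s^k$ integrates to at least $\ell^{k+1}/(k+1)$ over the cell, and Jensen's inequality gives
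\[
\av{T_s^k}\ge\frac1{(k+1)D_s(\bar P)^k},\qquad k=1,2.
\]
The inclusion follows because $\Qc_{2,3}$ is closed. Sharpness follows from Prop.~\ref{prop:probe} below.
\end{proof}

\subsection{Preliminaries}
Put
\[
g:=\log(\eps/\mu),\qquad t:=\log(1/\alpha),\qquad h:=\min\{g,t\}.
\]
All three tend to infinity. In both parts of Thm.~\ref{thm:constants}, we have $\alpha\ge c\eps$ and $\mu\ge c\eps^2$ for some $c>0$. In (a) this holds because $A$ and $B$ are finite, and in (b) it follows from \eqref{eq:regime} and \eqref{eq:floors}. Hence $g,t\le L+O(1)$. If $A>0$, then $\alpha=O(\eps L)$, so $t\sim L$. If $B>0$, then $\mu=O(\eps^2L^2)$, so $g\sim L$. Consequently,
\begin{align}
h=O(L),\qquad A>0\ \Rightarrow\ h\sim g,\qquad B>0\ \Rightarrow\ h\sim t.\label{eq:scales}
\end{align}
One time scale $h$ thus serves both constraints. Below, $\gamma\in(0,1/4)$ is fixed, and implied constants may depend on it.

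\subsection{Achievability Proof}
\noindent\textbf{Code:} Fix the profile, and let $\underline d:=\min_{s,\tau}D_s(P(\tau))>0$. Associate slot $j$ with the time cell $[(j-1)/h,j/h)$. Use subblocks of length $w=\lfloor\sqrt h\rfloor$. Give each subblock a type that is within $1/w$, in every coordinate, of the profile at its starting time. By Lem.~\ref{lem:coding}(a) and the continuity of $J$, rate $R$ is achieved for small $\eps$.

For an interval $\Ic$ of $m$ slots, let $\hat d_s(\Ic)$ be $h$ times the integral of $D_s(P(\tau))$ over its cells. Then $\hat d_s(\Ic)\ge\underline d\,m$, and every codeword satisfies
\[
|d_s(\Ic)-\hat d_s(\Ic)|=O(\sqrt h+m/\sqrt h).
\]
The error comes from the rounding of types, two incomplete subblocks, and $O(1+m/h)$ subblocks that contain a jump of the profile.

Let $z\ge h$. If $\hat d_s(\Ic)>(1+\gamma)z$, then $d_s(\Ic)-z\ge\gamma\hat d_s(\Ic)/3\ge\gamma\underline d\,m/3$ for small $\eps$. Hoeffding's inequality then gives
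\begin{align}
\P_s[\Lambda_s(\Ic)\le z]\le e^{-c_1m},\qquad c_1:=\frac{\gamma^2\underline d^{\,2}}{18c_0^2}.\label{eq:hoeff}
\end{align}
If instead $\hat d_s(\Ic)\le(1+\gamma)z$ and $\Ic$ starts at time $\tau$, then $m$ is at most
\[
m_{s,z}(\tau):=hT_s(\tau)+\frac{(1+\gamma)z-h}{\underline d}.
\]
The function $T_s$ is periodic and Lipschitz, so the averages of $T_s$ and $T_s^2$ over the starting times $j/h$ are within $O(1/h)$ of $\av{T_s}$ and $\av{T_s^2}$. Also $\sum_mme^{-c_1m}<\infty$. Summing over all intervals, we get, uniformly in $z\ge h$,
\begin{align}
\frac1n\sum_\Ic\P_s[\Lambda_s(\Ic)\le z]&\le\av{m_{s,z}}+O(1),\label{eq:count1}\\
\frac1n\sum_\Ic|\Ic|\P_s[\Lambda_s(\Ic)\le z]&\le\tfrac12\av{(m_{s,z}+O(1))^2}.\label{eq:count2}
\end{align}

\noindent\textbf{Detector:} Let $K=\lceil L^2\rceil$, and again ignore slots within $K$ of the ends. Slot $i$ has a right arm $i+1,\dots,i+K$ and a left arm $i-1,\dots,i-K$. On either arm, let $W_m$ be the sum of the first $m$ values of $\log(p_1/p_0)$, with $W_0=0$. Define a verdict $V$ and the largest excursion $Z$ against that verdict:
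\[
(V,Z):=\begin{cases}
\big(1,\ \max_{0\le m\le K}(-W_m)\big)&\text{if }W_K\ge0,\\
\big(0,\ \max_{0\le m\le K}W_m\big)&\text{if }W_K<0.
\end{cases}
\]
Superscripts $+$ and $-$ indicate the arm. With $g'=(1+\gamma)g$ and $t'=(1+\gamma)t$, declare $\Sh_i=1$ exactly in the following cases:
\begin{enumerate}
\item both verdicts are $1$;
\item the verdicts differ, and the excursion on the arm with verdict $1$ is at most $g'$ plus the excursion on the other arm;
\item both verdicts are $0$, and $Z^++Z^-\ge t'$.
\end{enumerate}

\noindent\textbf{One arm:} Condition on $S_i=s$, which makes the two arms independent. Let $F\le K$ be the number of initial slots of an arm in which the state is still $s$. Then $\P[F=m]\le\eps_s$ for $m<K$. By \eqref{eq:hoeff} with $z=h$, we have $\P[F=K,V\ne s]\le\eps^3$. In particular, $\P[V\ne s]\le2\eps K$.

If $V\ne s$, then $Z$ is at least the value of $\Lambda_s$ on the first $F$ slots of the arm. Each interval is an initial segment of at most one right arm and one left arm. We sum over the values of $F$ and use \eqref{eq:count1}. For either arm and all $z\ge h$,
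\begin{align}
\frac1n\sum_i\P[V\ne s,\ Z\le z\mid S_i=s]\le\eps_s\big(\av{m_{s,z}}+O(1)\big).\label{eq:wrong}
\end{align}

For a correct verdict, we claim that for all $z\ge0$,
\begin{align}
\P[V=s,\ Z\ge z\mid S_i=s]\le2e^{-z}+\eta,\qquad\eta:=(\eps K)^2.\label{eq:right}
\end{align}
Take $s=0$, the other case being symmetric. Two or more state changes on the arm have probability at most $\eta$. Condition on any other state path, so that the first $F$ observations follow $p_0$ and the rest follow $p_1$. Suppose that $W_K<0$ and $W_m\ge z$. Then either $m\le F$, or $m>F$ and $W_m-W_K\ge z$. Now $e^{W_m}$ is a martingale for $m\le F$, and $e^{W_m-W_K}$ is a martingale as $m$ decreases from $K$ to $F$. By Ville's inequality, each alternative has probability at most $e^{-z}$. This proves \eqref{eq:right}.

Let $U$ be uniform on $(0,1)$. Set $Z^*=c_0K$ if $U\le\eta$, and $Z^*=\log(2/(U-\eta))$ otherwise. Since $Z\le c_0K$, \eqref{eq:right} shows that $Z^*$ stochastically dominates $Z\mathbf 1\{V=s\}$ at every slot. On $\{U>\eta\}$, the law of $Z^*$ is bounded by that of $\log2$ plus a unit exponential variable. Therefore $\E Z^*\le2$ for small $\eps$, and two independent copies satisfy
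\begin{align}
\P[Z_1^*+Z_2^*\ge t']\le4(1+t')e^{-t'}+2\eta=o(\alpha).\label{eq:Zsum}
\end{align}

\noindent\textbf{False alarm:} Let $S_i=0$. Case 1 has probability at most $4\eta=o(\alpha)$, and case 3 has probability $o(\alpha)$ by \eqref{eq:Zsum}. In case 2 there are two choices of the arm with the wrong verdict. Replace the excursion on the other arm by $Z^*$, and apply \eqref{eq:wrong} with $z=g'+Z^*$. Since $m_{0,z}$ is affine and increasing in $z$,
\[
\frac1n\sum_i\alpha_i\le2\eps_0\big(\av{m_{0,g'+2}}+O(1)\big)+o(\alpha).
\]
If $A>0$, then $h\sim g$, so $\av{m_{0,g'+2}}\le g(\av{T_0}+3\gamma/\underline d+o(1))$. If $A=0$, the first term is $O(\eps g)=o(\alpha)$. In both cases,
\begin{align}
\frac1n\sum_i\alpha_i\le\alpha\Big(A\av{T_0+3\gamma/\underline d}+o(1)\Big).\label{eq:FAach}
\end{align}

\noindent\textbf{Missed detection:} Let $S_i=1$. First suppose that the verdicts differ, say $V^+=0$ and $V^-=1$. A miss requires $Z^->Z^++g'$. By \eqref{eq:right}, this has probability at most
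\[
2e^{-g'}\E\big[e^{-Z^+}\mathbf 1\{V^+=0\}\big]+2\eps K\eta
=2e^{-g'}\int_0^\infty e^{-z}\P[V^+=0,\ Z^+\le z]\,dz+2\eps K\eta.
\]
By \eqref{eq:wrong}, the average over $i$ of the probability in the integral is $O(\eps(h+z))$. This case therefore contributes
\[
O(\eps he^{-g'})+o(\eps^2)=O(\mu he^{-\gamma g})+o(\mu)=o(\mu).
\]

Now suppose that both verdicts are $0$. Outside an event of probability $2\eps^3$, both $F^+$ and $F^-$ are less than $K$. The run of ones that contains $i$ is then $\Ic=\{i-F^-,\dots,i+F^+\}$, and a miss requires
\[
\Lambda_1(\Ic)\le Z^++Z^-+c_0<t'+c_0.
\]
Each interval containing $i$ is this run with probability at most $\eps_1^2$. Hence \eqref{eq:count2} gives
\[
\frac1n\sum_i\mu_i\le\frac{\eps_1^2}{2}\av{(m_{1,t'+c_0}+O(1))^2}+o(\mu).
\]
If $B>0$, then $h\sim t$. If $B=0$, the first term is $O(\eps^2t^2)=o(\mu)$. In both cases,
\begin{align}
\frac1n\sum_i\mu_i\le\mu\Big(B\av{(T_1+3\gamma/\underline d)^2}+o(1)\Big).\label{eq:MDach}
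\end{align}
For small $\gamma$ and then small $\eps$, the right sides of \eqref{eq:FAach} and \eqref{eq:MDach} are below $\alpha$ and $\mu$. This proves part (a).\hfill$\square$

\subsection{Converse Proof}
We extract a profile from one codeword and bound the errors of that codeword in terms of the profile.

\noindent\textbf{Profile:} Let $w=\lfloor\sqrt h\rfloor$ and take $n$ large. By Lem.~\ref{lem:coding}(b), some codeword has subblock types $\pi_r$ with $\frac wn\sum_rJ(\pi_r)\ge R-o(1)$. Its average errors, like those of every codeword, are at most $(1+\gamma)\alpha$ and $(1+\gamma)\mu$.

Put $h'=(1-4\gamma)h$, and associate slot $j$ with the cell $[(j-1)/h',j/h')$. Let $P^\circ$ be uniform on $\Xc$. On the cells of the $r$th complete subblock, set
\[
P(\tau)=(1-\gamma)\pi_r+\gamma P^\circ,
\]
and extend periodically. This profile satisfies
\begin{align}
\av J\ge(1-\gamma)R-o(1),\qquad \frac1{c_0}\le T_s\le T_{\max}:=\frac1{\gamma\min_sD_s(P^\circ)}.\label{eq:profile}
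\end{align}

Let $N=\lceil hT_{\max}\rceil=O(h)$. Call an interval $\Ic\subset\{2,\dots,n-1\}$ \emph{$s$-short} if $|\Ic|\le N$ and $d_s(\Ic)\le(1-2\gamma)h$. Let $N_0$ be the number of $0$-short intervals, and let $N_1$ be the total length of the $1$-short intervals.

Take $\tau$ in the cell of a slot $j\le n-N-w-1$, and let $1\le m\le h'T_s(\tau)-1$. The cells of $\Ic=\{j+1,\dots,j+m\}$ lie in $[\tau,\tau+T_s(\tau)]$. Allowing for two incomplete subblocks, we get
\[
d_s(\Ic)\le\frac{h'}{1-\gamma}+2wc_0\le(1-2\gamma)h,
\]
so $\Ic$ is $s$-short. Summing over $m$ and averaging over $\tau$ gives
\begin{align}
\frac{N_0}n\ge h'\av{T_0}-o(h),\qquad\frac{N_1}n\ge\frac{h'^2}2\av{T_1^2}-o(h^2).\label{eq:short}
\end{align}
Set $\theta=(1-\gamma)h$. By Chebyshev's inequality, every $s$-short interval satisfies
\begin{align}
\P_s[\Lambda_s(\Ic)>\theta]\le\frac{Nc_0^2}{\gamma^2h^2}=o(1).\label{eq:cheb}
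\end{align}

\noindent\textbf{False alarm:} Let $\Ic$ be $0$-short with left end $i$, and use the neighbor states $(0,1)$ in Lem.~\ref{lem:change}. On $\Ec_0$ the target arrives just after $\Ic$, and on $\Ec_1$ it arrives at $i$. We have
\[
\P[\Ec_s\mid S_i=s]=\eps_s(1-\eps_s)^{|\Ic|}=(1-o(1))\eps_s.
\]
Thus $\P[\Sh_i=0\mid\Ec_1]\le2\mu_i/\eps_1$. Lem.~\ref{lem:change} and \eqref{eq:cheb} now yield
\[
\P[\Sh_i=1,\ \Ec_0\mid S_i=0]\ge\eps_0\Big(1-o(1)-\frac{2e^\theta\mu_i}{\eps_1}\Big).
\]
The same bound holds for $0$-short intervals with right end $i$ and neighbor states $(1,0)$.

For fixed $i$, each of these two families contains at most $N$ events $\Ec_0$, and the events within a family are disjoint. Events from different families can occur together only if the state changes within $N$ steps on both sides of $i$. This has conditional probability at most $(\eps N)^2$. Each interval is counted once at each of its ends, so summing over $i$ gives
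\begin{align}
(1+\gamma)\alpha\ge2\eps_0(1-o(1))\frac{N_0}n-O(Ne^\theta\mu)-(\eps N)^2
=2\eps_0\Big(\frac{N_0}n-o(h)\Big).\label{eq:FAconv}
\end{align}
In the last step we used $N_0/n\le N$ and $e^\theta\mu=\eps e^{\theta-g}\le\eps e^{-\gamma h}$.

\noindent\textbf{Missed detection:} Let $\Ic$ be $1$-short, let $i\in\Ic$, and use the neighbor states $(0,0)$. Then
\[
\P[\Ec_1\mid S_i=1]=\eps_1^2(1-\eps_1)^{|\Ic|-1},\qquad\P[\Ec_0\mid S_i=0]\ge\tfrac12.
\]
Thus $\P[\Sh_i=1\mid\Ec_0]\le2\alpha_i$, and Lem.~\ref{lem:change} with \eqref{eq:cheb} yields
\[
\P[\Sh_i=0,\ \Ec_1\mid S_i=1]\ge\eps_1^2\big(1-o(1)-2e^\theta\alpha_i\big).
\]
For fixed $i$, the events $\Ec_1$ are disjoint, and there are at most $N^2$ of them. Each interval is counted $|\Ic|$ times as $i$ varies. Since $e^\theta\alpha\le e^{-\gamma h}$,
\begin{align}
(1+\gamma)\mu\ge\eps_1^2\Big(\frac{N_1}n-o(h^2)\Big).\label{eq:MDconv}
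\end{align}

Combine \eqref{eq:short}, \eqref{eq:FAconv}, and \eqref{eq:MDconv}, and use \eqref{eq:scales} and $T_s\ge1/c_0$. This shows that $A$ and $B$ are finite and that
\[
A\av{T_0}\le\frac{1+\gamma}{1-4\gamma}+o(1),\qquad B\av{T_1^2}\le\frac{1+\gamma}{(1-4\gamma)^2}+o(1).
\]
By these bounds and \eqref{eq:profile}, letting $\eps\to0$ and then $\gamma\to0$ exhibits $(R,A,B)$ as a limit of triples that satisfy \eqref{eq:Q}. This proves part (b).\hfill$\square$

\begin{remark}\label{rem:even}
The bounds \eqref{eq:FAconv} and \eqref{eq:MDconv} hold for each codeword. Suppose that a codeword is evenly spread, meaning that $\frac wn\sum_r\|\pi_r-P\|_1=o(1)$. A typical sequence of composition $P$ has this property. For each length up to $N$, all but an $o(1)$ fraction of the intervals then have $d_s(\Ic)=|\Ic|D_s(P)+o(h)$. Letting $\gamma\to0$, the two bounds force $A\le D_0(P)$ and $B\le D_1(P)^2$. Hence no detector improves on \eqref{eq:intro} for such codewords.
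\end{remark}

\subsection{Numerical Examples}
In both examples, a single input $x^*$ is informative:
\[
Y_i=S_i\cdot\mathbf 1\{x_i=x^*\}\oplus\xi_i,\qquad\xi_i\sim\text{Bern}(q),\quad0<q<\tfrac12.
\]
Then $D_0(P)=D_1(P)=d\,P(x^*)$, where $d:=(1-2q)\log\frac{1-q}q$.

Let $r(\tau)\in(0,1]$ be the probability of $x^*$ in a profile. After rescaling time, $T_0=T_1=T/d$, where $T$ is the time needed for the integral of $r$ to reach $1$. We change variables to $y=\int_0^\tau r$ and put $v(y)=1/r$. With a bar denoting the average over $y$, every function $f$ with the period of the profile satisfies
\begin{align}
\av f=\overline{vf}\big/\bar v,\qquad\text{and also}\qquad T=\int_y^{y+1}v(y')\,dy'.\label{eq:ycoord}
\end{align}

\noindent\textbf{Probe channel:} Let $\Xc=\{0,1,x^*\}$. The receiver observes inputs $0$ and $1$ without noise, and observes a fair coin when $x^*$ is sent. Thus $J(P)\le(1-P(x^*))\log2$, with equality if $P(0)=P(1)$.

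\begin{prop}\label{prop:probe}
For the probe channel, let $0\le R<\log2$ and $\lambda:=R/(\log2-R)$. Then nonnegative $A,B$ satisfy $(R,A,B)\in\Qc$ if and only if
\[
A\le\frac{d\,(1+\lambda)}{1+2\lambda+\lambda^2/2},\qquad
B\le\frac{d^2(1+\lambda)}{1+3\lambda+2\lambda^2+\lambda^3/3}.
\]
\end{prop}
\begin{proof}
Write $v=1+\phi$ with $\phi\ge0$, and put $\Phi(y)=\int_y^{y+1}\phi$, so that $T=1+\Phi$. Since $\av r=1/(1+\bar\phi)$, rate $R$ requires $\bar\phi\ge\lambda$. We have $\bar\Phi=\bar\phi$ and $\overline{\Phi^2}\ge\bar\phi^2$. On a unit cell $[j,j+1]$, we have $\Phi(y)\ge\int_y^{j+1}\phi$, so
\[
\int_j^{j+1}\phi\,\Phi^k\ge\frac1{k+1}\Big(\int_j^{j+1}\phi\Big)^{k+1}.
\]
By Jensen's inequality, $\overline{\phi\Phi^k}\ge\bar\phi^{k+1}/(k+1)$. Expanding \eqref{eq:ycoord} gives
\begin{align}
\av T\ge\frac{1+2\bar\phi+\bar\phi^2/2}{1+\bar\phi},\qquad
\av{T^2}\ge\frac{1+3\bar\phi+2\bar\phi^2+\bar\phi^3/3}{1+\bar\phi}.\label{eq:probe}
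\end{align}
Both right sides are continuous and increasing in $\bar\phi$, which proves necessity.

For sufficiency, use inputs $0$ and $1$ equally often. Let $\phi$ have period $1+\nu$, be equal to $\lambda(1+\nu)/\nu$ on an interval of length $\nu<1$, and vanish elsewhere in the period. Then $\bar\phi=\lambda$. A unit window that starts in one such interval does not reach the next, so $\overline{\phi\Phi^k}=\lambda^{k+1}(1+\nu)^k/(k+1)$. Also $\Phi\le\lambda(1+\nu)$, so $\overline{\Phi^2}\le\lambda^2(1+\nu)$. Both bounds in \eqref{eq:probe} are therefore approached as $\nu\to0$.
\end{proof}

The optimal profile alternates stretches of data with probe pulses of slightly more than $h/d$ slots, so that one pulse just suffices for a decision. Constant profiles give only $A\le d/(1+\lambda)$ and $B\le d^2/(1+\lambda)^2$. Pulses are strictly better for every $0<R<\log2$, although the two codes have the same overall composition. The gains, listed in Tab.~\ref{tab:gain}, tend to $2$ and $3$ as $R\to\log2$. This completes the proof of Cor.~\ref{cor:factors}.

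\begin{table}[t]
\centering
\caption{Gain of pulsed codes over evenly spread codes on the probe channel}
\label{tab:gain}
\begin{tabular}{c|c|c|c|c|c}
Rate [bits] & $0.5$ & $0.8$ & $0.9$ & $0.99$ & $\to1$\\ \hline\hline
False alarm constant lowered by a factor of & $1.14$ & $1.47$ & $1.68$ & $1.96$ & $2$\\ \hline
Missed detection constant lowered by a factor of & $1.26$ & $1.88$ & $2.31$ & $2.91$ & $3$
\end{tabular}
\end{table}

\noindent\textbf{Binary channel:} Now take the multiplicative model of~\cite{JW,SeoLim}. Here $\Xc=\{0,1\}$, $x^*=1$, and the communication channel is binary symmetric with crossover probability $\tilde q\in[0,1/2)$. Varying the composition now costs rate, and the cost always outweighs the benefit.

\begin{prop}\label{prop:binary}
For the binary channel, $\Qc=\Qc_{1,1}$. That is, $\Qc$ consists of the nonnegative triples such that, for some $r_0\in[1/2,1]$,
\[
R\le H_2\big(r_0(1-\tilde q)+(1-r_0)\tilde q\big)-H_2(\tilde q),\qquad A\le r_0d,\qquad B\le r_0^2d^2.
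\]
\end{prop}
\begin{proof}
Take any profile. Replacing $r$ by $\max\{r,1-r\}$ preserves $J$ and does not increase $T$, so assume $1\le v\le2$. Let $m=\bar v$, $\sigma^2=\overline{(v-m)^2}\le1/4$, and $\vartheta=\av T\in[1,2]$. We show that the constant profile $r_0=1/\vartheta$ is at least as good. It has the same mean collection time, and $\av{T^2}\ge\vartheta^2$, so only the rate needs to be compared.

Let $v_k$ be the Fourier coefficients of $v$, at angular frequencies $\omega_k$. By \eqref{eq:ycoord}, Parseval's identity, and $\sin\omega/\omega\ge-1/\pi$,
\begin{align}
\vartheta=\frac1m\Big(m^2+\sum_{k\ne0}|v_k|^2\frac{\sin\omega_k}{\omega_k}\Big)\ge m-\frac{\sigma^2}{\pi m}\ge0.9\,m.\label{eq:fourier}
\end{align}
Put $f(x)=(2/x-1)^2$, so that $(2r-1)^2=f(v)$ and $vf(v)=4/v-4+v$. The identity
\[
\frac1v=\frac1m-\frac{v-m}{m^2}+\frac{(v-m)^2}{vm^2}
\]
and the bound $v\le2$ give
\[
\av{(2r-1)^2}\ge f(m)+\frac{2\sigma^2}{m^3}.
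\]
The right side is at least $f(\vartheta)$. If $\vartheta\ge m$, this holds because $f$ decreases on $[1,2]$. If $\vartheta<m$, then $|f'(x)|=4(2-x)/x^3\le4/\vartheta^2$ on $[\vartheta,m]$, and \eqref{eq:fourier} gives
\[
f(\vartheta)-f(m)\le\frac4{0.81\,m^2}\cdot\frac{\sigma^2}{\pi m}\le\frac{2\sigma^2}{m^3}.
\]
Hence $\av{(2r-1)^2}\ge(2r_0-1)^2$. Finally, the expansion
\[
H_2\Big(\frac{1-x}2\Big)=\log2-\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)},\qquad x=(2r-1)(1-2\tilde q),
\]
shows that $J$ is a concave decreasing function of $(2r-1)^2$. By Jensen's inequality, $\av J$ is at most the rate of the constant profile $r_0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For open-loop codes over finite channels with positive sensing likelihoods, we determined what remains of the fixed-state tradeoff when the state switches rarely. Its exponents govern the value of look-ahead until the errors reach orders $\eps$ and $\eps^2$. On those floors, when both errors vanish and one is $o(\eps)$, performance is set by the first and second moments of two collection times. The order of the symbols in a codeword then matters, by factors of at most $2$ and $3$, and these factors are sharp.

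Three questions remain open. We have not found the constants when both errors are of order $\eps$, or when one error does not vanish. The region $\Qc$ is variational for a general channel, and a criterion for $\Qc=\Qc_{1,1}$ would show when pulses are useful. Finally, an encoder that observes the echo could time its pulses adaptively, which Thm.~\ref{thm:constants} does not cover.

\appendices
\section{Proof of Lem.~\ref{lem:coding}}
(a) The case $R=0$ needs only one codeword. Otherwise, assume that $w$ divides $n$, since an incomplete last subblock can be filled with fixed symbols. Draw the codewords independently, with independent subblocks that are uniform on their type classes. A type class has probability at least $(w+1)^{-|\Xc|}$ under its own type~\cite{CK}. The law of a codeword is therefore at most $e^{n\zeta_w}$ times the product law with the same marginals.

Let $Q_{i,s}$ be the output distribution in state $s$ induced by the type assigned to slot $i$, and put
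\[
\imath(x^n,\yt^n,s^n):=\sum_i\log\frac{p(\yt_i|x_i,s_i)}{Q_{i,s_i}(\yt_i)},
\]
with value $-\infty$ if a numerator vanishes. Fix $\gamma>0$. The decoder looks for the unique codeword with $\imath\ge n(\bar J-\gamma)$ for some state sequence that has at most $2\eps n$ changes. There are at most $2e^{nH_2(2\eps)}$ such sequences, and the true one is among them with probability tending to $1$.

For the true codeword and states, $\imath$ has mean $w\sum_rJ(P_r)$. Its variance is $O(n)$, because its terms are bounded, different subblocks are independent given $S^n$, and the state correlations decay as $(1-\eps)^{|i-j|}$. So the true codeword passes with probability tending to $1$.

For any other codeword and fixed $(\yt^n,s^n)$, the mean of $e^\imath$ is at most $e^{n\zeta_w}$. By Markov's inequality and a union bound, some wrong codeword passes with probability at most
\[
2\exp\big(n(R+H_2(2\eps)+\zeta_w-\bar J+\gamma)\big).
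\]
This vanishes for small $\gamma$, so a deterministic code with $P_e^{(n)}\to0$ exists.

(b) Let $\Pi=(\pi_r)_r$, so that $H(\Pi)\le n\zeta_w$. By Fano's inequality and the independence of $S^n$ and $M$,
\[
nR-o(n)\le I(X^n;\Yt^n\mid S^n)\le H(\Pi)+I(X^n;\Yt^n\mid S^n,\Pi)\le n\zeta_w+\sum_i\E J(P_{X_i|\Pi}).
\]
Given $\Pi$, the average of the marginals $P_{X_i|\Pi}$ over the $r$th subblock is $\pi_r$. By concavity, the last sum is at most $w\sum_r\E J(\pi_r)+2w\log|\Xc|$.\hfill$\square$

\end{document}
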